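\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Smoothed Agreement:\\ Optimal Communication for Every Prior via Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Bayesians who share a prior but observe different features can bring their forecasts within $\eps$ of each other by exchanging $O(1/\eps^2)$ bits. The argument behind this theorem of Aaronson also drives recent protocols for collaborative prediction. It leaves two exponential gaps. Aaronson's lower bound is only $\Omega(\log(1/\eps))$ bits, and his implementation by sampling takes time exponential in a polynomial of $1/\eps$.

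We close both gaps in the sense of smoothed analysis. An adversary chooses any prior and any bounded target. The target is then perturbed by random effects of size at most $\gamma$, one for each possible observation of each party. We give a protocol that reaches $\eps$-agreement with probability $1-\delta$ using $\mathrm{poly}(1/\gamma,1/\delta)\cdot\log(1/\eps)$ bits, and the dependence on $\eps$ is optimal. For fixed $\gamma$ and $\delta$, the protocol draws only polynomially many samples in $1/\eps$. The parties receive no additional private information, their features may be correlated arbitrarily, and neither bound depends on the size of the feature spaces.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a physician and a predictive model have seen different evidence about one patient, and must produce a single risk estimate. Neither can hand its evidence to the other, so they trade estimates. Each announcement gives the listener a reason to revise, and each revision calls for another announcement. How long must this go on before they hold nearly the same opinion?

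Aumann \cite{Aum} showed that Bayesians with a common prior cannot disagree once their forecasts are common knowledge. Geanakoplos and Polemarchakis \cite{GP} showed that conversation gets them there, and Aaronson \cite{Aar} showed that $O(1/(\delta\eps^2))$ bits suffice to agree within $\eps$ with probability $1-\delta$. Aaronson's proof uses squared error as a potential function. The same potential underlies the prior-free agreement protocols of Collina, Goel, Gupta and Roth \cite{CGGR} and the collaboration protocols of Collina, Globus-Harris, Goel, Gupta, Roth and Shi \cite{CGH}. All of these bounds on the length of a conversation are polynomial in the precision sought.

Aaronson asked whether this is necessary. His lower bound for general protocols is $\Omega(\log(1/\eps))$, the cost of writing down the answer. He also asked whether parties who can only sample from the prior can agree using polynomially many samples; his own procedure is exponential in $1/\eps^6$. For their online setting, Collina et al.\ \cite{CGH} suggest smoothed analysis as a possible route to shorter conversations.

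In this paper we answer the smoothed versions of both of Aaronson's questions, for every prior. After a small random perturbation of the target, logarithmic communication and polynomially many samples suffice. We do not settle the questions for unperturbed targets. Our theorem does imply that any instance needing $\eps^{-\Omega(1)}$ bits would lose that property under almost every perturbation of this kind, even one of size $1/\log(1/\eps)$.

\subsection{Our Model and Results}

Alice observes $x\in X$ and Bob observes $y\in Y$, where $(x,y)$ is drawn from a common prior $\mu$. A party's \emph{forecast} is its conditional expectation of the target, given its observation and the conversation.

\begin{definition}[Smoothed target]\label{def:smooth}
Let $f:X\times Y\to[0,1]$. Its $\gamma$-smoothing is
\[F(x,y)=f(x,y)+g_A(x)+g_B(y),\]
where the numbers $g_A(x)$, $x\in X$, and $g_B(y)$, $y\in Y$, are independent and uniform on $[0,\gamma)$.
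\end{definition}

The perturbation $g=(g_A,g_B)$ is drawn once and is known to both parties, like the rest of the instance. The interesting regime is $\eps\ll\gamma$.

\begin{theorem}[Informal statement of Theorems \ref{thm:main} and \ref{thm:samples}]
For every $\mu$ and $f$, Alice and Bob can bring their forecasts of $F$ within $\eps$ of each other, with probability $1-\delta$, using
\[\mathrm{poly}(1/\gamma,1/\delta)\cdot\log(1/\eps)\ \text{ bits}\qquad\text{and}\qquad(1/\eps)^{\mathrm{poly}(1/\gamma,1/\delta)}\ \text{ samples}.\]
\end{theorem}

Agreement is slow because announcements have side effects. When Bob states his forecast, Alice learns something about $y$, and this can move her forecast away from his. We design a final announcement whose side effects vanish.

In Section \ref{sec:mask} we use the low-order digits of $g_B(y)$ as a \emph{mask}. Once the parties agree to within a small fraction of $\gamma$, these digits hide everything else in Bob's forecast. A small random correction then makes his announcement unbiased from Alice's point of view, however her features are correlated with his.

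The main difficulty is that the mask is a public function of $y$. If Alice has a short list of suspects for $y$, she can test each against the announcement, and the mask hides nothing about them. This can ruin her forecast on almost every run even if $y$ is on her list with probability only $\sqrt\eps$. Eliminating her suspects by hashing need not help, since that makes other candidates likely enough to replace them.

Section \ref{sec:main} uses short lists to repair the damage that they cause. Call the probability that a party's observation is on the other's list its \emph{exposure}. The less exposed party, say Bob, speaks last. The error he causes is proportional to his exposure. With probability about Alice's exposure, which is larger, a hash lets him identify $x$. In that event he can compute Alice's error. He conceals what he knows, and chooses the probabilities of his final messages so as to cancel that error.

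\subsubsection{Tightness of Our Approach}

\paragraph{Is logarithmic communication necessary?} Yes. Smoothed targets can require $\log(\gamma/\eps)-O(1)$ bits (Theorem \ref{thm:lower}).

\paragraph{Can the dependence on $\gamma$ be removed?} Any bound subpolynomial in both $1/\gamma$ and $1/\eps$ would settle Aaronson's communication question in the worst case (Theorem \ref{thm:reduction}).

\subsection{Related Work}

\paragraph{Agreement.} The closest work is \cite{Aar}. To our knowledge its upper bounds are the best published for arbitrary priors, with or without smoothing. Lemma \ref{lem:coarse} is a variant of its potential argument, and Section \ref{sec:samples} uses its oracle model and its idea of nested sampling. Aaronson also observed that noisy messages can speed up agreement on particular instances. Pawlowitsch, Schrott and Toneian \cite{PST} prove quantitative agreement theorems under approximate common knowledge.

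\paragraph{Information Aggregation.} Conditions under which agreement implies accuracy are given in \cite{FNW,KS,CGH}. Bedaywi, Emmons, Haghtalab and Russell \cite{BEHR} efficiently design protocols that nearly match the utility of the best short protocol. These works concern the quality of the final prediction, whereas we bound the cost of making the forecasts coincide. Remark \ref{rem:agg} combines the two goals.

\paragraph{Generic Instances.} Smoothed analysis is due to Spielman and Teng \cite{ST}. In economics it is classical that a generic real-valued announcement or price reveals all private information \cite{Rad,GP}. That argument needs at least as many bits as the observation itself.

\paragraph{Other Related Work.} Our mask is a relative of dithered quantization \cite{Sch}. Identifying $x$ from a hash is the binning idea of Slepian and Wolf \cite{SW}. The second moment estimate in Lemma \ref{lem:noise} follows the proof of the leftover hash lemma \cite{ILL}.

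\section{Preliminaries}

The sets $X$ and $Y$ are finite, logarithms are binary, and $\gamma,\delta,\eps\in(0,1/2]$. Protocols may use private and public coins. The transcript $\tau$ includes the public coins. For fixed $g$, the final forecasts are
\[u=\E[F\mid x,\tau],\qquad v=\E[F\mid y,\tau].\]
Conditioning also on a party's own private coins does not change its forecast.

\begin{definition}[Failure]
A protocol outputs a number $c$ determined by $\tau$. A run \emph{fails} if $|u-c|>\eps$ or $|v-c|>\eps$.
\end{definition}

A run that does not fail has $|u-v|\le2\eps$. We bound Alice's error through the \emph{residuals} $\E[(F-c)\one_{x,\tau}]=\Prob[x,\tau]\,(u-c)$. By Markov's inequality, every set $\mathcal G$ of pairs $(x,\tau)$ satisfies
\begin{equation}\label{eq:residual}
\Prob\big[(x,\tau)\in\mathcal G,\ |u-c|>\eps\big]\le\frac1\eps\sum_{(x,\tau)\in\mathcal G}\big|\E[(F-c)\one_{x,\tau}]\big|.
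\end{equation}

\subsection{Parameters and Estimates}

We make no attempt to optimize exponents. The following parameters do not depend on $\eps$:
\[
\eta=\frac1{\lceil600/\delta\rceil},\qquad w=\gamma\eta,\qquad z=\eta^3w,\qquad R=\Big\lceil\frac1{\eta z}\Big\rceil,\qquad T=\Big\lceil\frac1{z^2}\Big\rceil.
\]
Here $w$ is the width of the mask and $z$ is the precision of coarse agreement. Note that $1/(Rw)\le\eta^4$.

Let $N$ be the least multiple of $1/\eta$ for which the \emph{resolution} $r=w/N$ is at most $\eps\eta^2/R$. In particular $r\le z$. Finally, put
\[
\Lambda=\lceil\log(1/\eta)\rceil+T\big(\lceil\log(2/r)\rceil+2\big)+\lceil\log N\rceil,\qquad
\beta=r^22^{-\Lambda},\qquad n=\lceil1/\beta\rceil,\qquad \ell=\lceil\log(n/\beta)\rceil.
\]

Every quantity the parties need is the mean of an experiment with values in $[-3,3]$. To \emph{estimate} it, a party averages $\lceil9/\beta^2\rceil$ independent runs, using fresh private coins. The expected absolute error is then at most $\beta$. Hats denote estimates. Until Section \ref{sec:samples}, we let the parties sample from posterior distributions directly.

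\section{Masking for Agreement}\label{sec:mask}

We first show how Bob can announce $\xi+D$, where $\xi$ is a uniform mask and $D$ is small. The announcement must hide $D$. It must also leave $\xi$ unbiased, because $\xi$ is part of the target and Alice may have a private opinion about $D$.

Split $[0,w)$ into $N$ half-open intervals of length $r$, and write $t_I$ for the midpoint of an interval $I$. Call $I$ \emph{interior} if $I\subseteq[\eta w,(1-\eta)w)$.

\begin{definition}[Masked announcement]
Given $\xi\in[0,w)$ and a real number $D$, Bob draws a shift $S$. If $|D|>\eta^2w$, then $S=0$. Otherwise
\[S=D\ \text{ with probability }1-\eta,\qquad S=-\frac{1-\eta}{\eta}D\ \text{ with probability }\eta.\]
He announces the interval containing $t=(\xi+S)\bmod w$.
\end{definition}

\begin{lemma}\label{lem:mask}
Fix $D$, and let $\xi$ be uniform on $[0,w)$. Each interval is announced with probability $1/N$. If $I$ is interior, then $t=\xi+S$ whenever $t\in I$, and
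\[\E\big[(\xi-t_I)\,\one[t\in I]\big]=0.\]
\end{lemma}

\begin{proof}
The variable $t$ is uniform and independent of $S$. Since $|S|\le\eta w$, we have $\xi=t-S$ whenever $t$ lies in an interior interval. The expectation therefore equals $-\E[S]/N=0$.
\end{proof}

To use the mask we need $D$ to be small compared with $w$. The usual exchange of forecasts achieves this in a number of rounds that does not depend on $\eps$.

\begin{lemma}\label{lem:coarse}
Fix any prior and any $f^\circ:X\times Y\to[0,2]$. Suppose that each round $j=1,\dots,T$ runs as follows.
\begin{itemize}
\item Alice estimates her forecast $u_j$ of $f^\circ$ and sends the nearest multiple $s_j$ of $r$. She also sends one further bit, chosen by any rule.
\item Bob estimates his resulting forecast $V_j$ of $f^\circ$ and sends the sign $b_j\in\{\pm1\}$ of $\hat V_j-s_j$.
\end{itemize}
Then $\frac1T\sum_{j=1}^T\E|\hat V_j-s_j|\le2z$.
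\end{lemma}

\begin{proof}
Conditioning on Bob's information, and then on Alice's, gives
\[\E[(V_j-s_j)b_j]=\E[(f^\circ-s_j)b_j]=\E[(u_{j+1}-s_j)b_j].\]
Also $\E|u_j-s_j|\le r/2+\beta$. Hence
\[\E|\hat V_j-s_j|\le\beta+\E[(u_{j+1}-s_j)b_j]\le\E|u_{j+1}-u_j|+r.\]
The $u_j$ form a martingale in $[0,2]$, so $\sum_j\E(u_{j+1}-u_j)^2\le1$. By Cauchy--Schwarz, the average in the lemma is at most $1/\sqrt T+r\le2z$.
\end{proof}

\section{Agreement in the Smoothed Setting}\label{sec:main}

Our protocol is a sequence of \emph{attempts}. An attempt either produces an output or ends in a restart. We describe one attempt, and write $\mu$ for the law of $(x,y)$ given the transcript of the earlier ones.

\subsection{The Protocol}

Bob's \emph{list} consists of $n$ independent samples from $\mu(\cdot\mid y)$. Alice's list consists of $n$ independent samples from $\mu(\cdot\mid x)$. The \emph{exposures} are
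\[\theta(x)=\Prob[x\text{ is on Bob's list}\mid x],\qquad\theta(y)=\Prob[y\text{ is on Alice's list}\mid y].\]

\paragraph{Protocol 1 (Choosing the last speaker).}
\begin{enumerate}
\item A fair public coin decides whether the parties exchange roles for this attempt. We describe the case in which they do not. The public coins also choose $h:X\to\{0,1\}^\ell$ from a universal hash family.
\item Alice estimates $\theta(x)$. She sends $h(x)$ and the least $\alpha\in\{r,2r,4r,\dots\}$ with $\alpha\ge\hat\theta(x)$. We call this message the \emph{opening}.
\item Bob draws his list and estimates $\theta(y)$. If some entry of the list has the announced hash, he is a \emph{decoder}, and his \emph{guess} $\hat x$ is the first such entry. If no entry does and $\hat\theta(y)\le\alpha\le1/R$, he is \emph{eligible}.
\item An eligible Bob becomes \emph{honest} with probability $1/R$. If Bob is neither honest nor a decoder, he says ``restart.''
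\end{enumerate}

Protocol 1 does not use $g$. Step 4 makes decoders $R$ times more influential, relative to honest Bobs, in Alice's later beliefs. By a union bound over the list,
\begin{equation}\label{eq:wrong}
\Prob[\text{Bob's list contains some }x'\ne x\text{ with }h(x')=h(x)]\le n2^{-\ell}\le\beta.
\end{equation}
In particular, a wrong guess has probability at most $\beta$.

Write $f^\circ=f+g_A$ and $g_B(y)=w\,k(y)+\xi(y)$, where $k(y)\in\{0,\dots,1/\eta-1\}$ and $\xi(y)\in[0,w)$. All the $k(y)$ and $\xi(y)$ are independent and uniform. The public coins choose a uniform $J\in\{1,\dots,T\}$ and independent uniform permutations $\lambda_1,\dots,\lambda_T$ of $\{0,\dots,1/\eta-1\}$. Put
\[\kappa(y)=\lambda_J^{-1}(k(y)).\]
Over the choice of $g$ and the public coins, $\kappa,\xi,J,\lambda_1,\dots,\lambda_T$ are independent.

For a given $x$, define
\[d(y')=\mu(y'\mid x)\cdot\Prob[\text{Bob with observation $y'$ is a decoder with guess }x].\]

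\paragraph{Protocol 2 (The honest conversation).} An honest Bob says ``continue.'' The forecasts $u_j,V_j$ below are forecasts of $f^\circ$, conditioned on the history and on Bob being honest.
\begin{enumerate}
\item Bob sends $\kappa_0=\kappa(y)$.
\item The parties run rounds $1,\dots,J$ of Lemma \ref{lem:coarse}, omitting Bob's last bit $b_J$. To choose her further bit in round $j$, Alice sets
\[\Delta_j(y')=f^\circ(x,y')-s_j+w\big(\lambda_j(\kappa(y'))-\lambda_j(\kappa_0)\big),\qquad d_j^{\pm}=\sum_{y':\,\pm\Delta_j(y')\ge3w}d(y').\]
She estimates $d_j^+$ and $d_j^-$, and sends the sign $\sigma_j$ with the larger estimate.
\item Write $s,\sigma,\Delta,d^{\pm}$ for the values in round $J$. Bob makes the masked announcement $I$, using $\xi(y)$ and $D=\hat V_J-s-\sigma\alpha/\eta$. The output is
\[c=s+\sigma\alpha/\eta+w\lambda_J(\kappa_0)+t_I.\]
\end{enumerate}

The offset $\sigma\alpha/\eta$ is deliberate. The decoders for a given $x$ may be able to push Alice's forecast in only one direction, and the offset makes that the direction in which it must move.

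Let $\pi$ denote the messages of steps 1 and 2. For a fixed opening and fixed public coins, there are at most $2^\Lambda$ pairs $(\pi,I)$. We always have $|F-c|\le3$.

To describe the decoder, fix $g$, the public coins, $x$ and the opening. A \emph{rehearsal} draws $y\sim\mu(\cdot\mid x)$ and runs step 3 of Protocol 1 on it. If the result is ``eligible,'' it runs Protocol 2 on $(x,y)$ with fresh private coins. Define the following quantities.
\begin{itemize}
\item $m(y)$ is the probability that the rehearsal draws $y$ and finds it eligible.
\item $m_\pi(y)$ is the probability that it draws $y$ and produces $\pi$, and $M_\pi=\sum_ym_\pi(y)$.
\item $P_{\pi,I}$ is the probability that it produces $(\pi,I)$, and $Q_{\pi,I}=\E[(F-c)\one_{\pi,I}]$ is the corresponding residual.
\item $B_{\pi,I}=M_\pi\sum_{y':\,\sigma\Delta(y')\ge3w}d(y')\,(F(x,y')-c)$.
\end{itemize}
Anyone who knows $x$ can estimate $Q_{\pi,I}$ and $B_{\pi,I}$. For the latter, the experiment is a rehearsal together with an independent draw of $y'$ and its list.

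\paragraph{Protocol 3 (The decoder).} A decoder does all computations with $\hat x$ in place of $x$. To \emph{exit}, he announces that he is exiting and sends $F(\hat x,y)$ rounded to the nearest multiple of $r$. This number is the output.
\begin{enumerate}
\item He draws $y'\sim\mu(\cdot\mid\hat x)$ and runs step 3 of Protocol 1 on $y'$. Unless the result is ``eligible,'' he exits.
\item He says ``continue,'' and plays steps 1 and 2 of Protocol 2 as though he had observed $y'$.
\item If his true observation has $\sigma\Delta(y)<3w$, he exits. Otherwise, for each interior $I$, he picks $\varphi_I\in[0,1/N]$ to minimize $|\hat Q_{\pi,I}/R+\varphi_I\hat B_{\pi,I}|$. He announces $I$ with probability $\varphi_I$, and exits with the remaining probability.
\end{enumerate}

After a wrong guess, some rule may call for conditioning on an event of probability zero. In that case the party sends an arbitrary message of the usual length.

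\subsection{Cancelling the Side Effects}

Given $x$ and the opening, every outcome with an honest Bob has $1/R$ times its probability in a rehearsal. A decoder with a correct guess reaches $\pi$ with probability $M_\pi$. Apart from wrong guesses, Alice's residual at an interior $I$, given $x$ and the opening, is therefore
\[Q_{\pi,I}/R+\E[\varphi_I]\,B_{\pi,I}.\]
Taking expectations over the decoder's estimates, his choice of $\varphi_I$ gives
\begin{equation}\label{eq:steer}
\E\big|Q_{\pi,I}/R+\varphi_IB_{\pi,I}\big|\le\min_{0\le\varphi\le1/N}\big|Q_{\pi,I}/R+\varphi B_{\pi,I}\big|+4\beta.
\end{equation}
We will show that the minimum is usually zero or negligible.

Eligibility requires $\alpha\le1/R$, and hence $\alpha/\eta\le z\le w$. Since $F(x,y')-c=\Delta(y')+\xi(y')-t_I-\sigma\alpha/\eta$, every $y'$ with $\sigma\Delta(y')\ge3w$ has $\sigma(F(x,y')-c)\ge w$. Thus
\begin{equation}\label{eq:B}
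\sigma B_{\pi,I}\ge w\,M_\pi\,d^{\sigma}.
\end{equation}
The weights $m_\pi(y)$ and the law of $D$ do not depend on $\xi$, and $u_J=\sum_ym_\pi(y)f^\circ(x,y)/M_\pi$. So Lemma \ref{lem:mask} gives
\begin{equation}\label{eq:mean}
\E_\xi P_{\pi,I}=\frac{M_\pi}N,\qquad\text{and for interior }I,\qquad\E_\xi Q_{\pi,I}=\frac{M_\pi}N\Big(u_J-s-\frac{\sigma\alpha}\eta\Big).
\end{equation}
The parties face one realization of $\xi$, so we must control the fluctuation
\[\Phi=\sum_{\pi,I}\Big(|Q_{\pi,I}-\E_\xi Q_{\pi,I}|+|P_{\pi,I}-\E_\xi P_{\pi,I}|\Big).\]

From now on, unqualified expectations include $g$, the public coins, $x$ and the opening. We write $\Prob^*$ and $\E^*$ when we also run one rehearsal and count only the outcomes in which Bob is eligible.

Call $y$ \emph{heavy} for $x$ if $\mu(y\mid x)\ge\beta$, and let $H=\sum_{y\text{ heavy}}m(y)$. The first lemma says that the fluctuation is at most of the order of Alice's announced exposure.

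\begin{lemma}\label{lem:noise}
$\E[H/\alpha]\le3$ and $\E[\Phi/\alpha]\le28$. Consequently $\E H\le3/R$ and $\E\Phi\le28/R$.
\end{lemma}

\begin{proof}
A heavy $y$ appears on Alice's list with probability at least $1-(1-\beta)^n\ge1/2$. Hence $\Prob[y\text{ is heavy for }x\mid y]\le2\theta(y)$. Eligibility implies $\alpha\ge\max(\hat\theta(y),r)$, and $\hat\theta(y)$ is independent of $x$ given $y$. Therefore
\[\E\Big[\frac H\alpha\Big]\le\E\Big[\frac{2\theta(y)}{\max(\hat\theta(y),r)}\Big]\le2\Big(1+\frac\beta r\Big)\le3.\]

Now fix everything except $\xi$. We can write $P_{\pi,I}=\sum_ym_\pi(y)p_y$ and $Q_{\pi,I}=\sum_ym_\pi(y)q_y$. Here $p_y\in[0,1]$ is the probability that Bob announces $I$ given $y$ and $\pi$, and $|q_y|\le3p_y$. Both depend on $\xi$ only through $\xi(y)$, and $\E_\xi p_y=1/N$.

By the triangle inequality, a heavy $y$ contributes at most $\sum_{\pi,I}8m_\pi(y)/N=8m(y)$ to $\E_\xi\Phi$.

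The remaining $y$ have $m_\pi(y)<\beta$. By independence, their total contribution to $P_{\pi,I}$ has variance at most $\beta M_\pi/N$. Their contribution to $Q_{\pi,I}$ has variance at most $9\beta M_\pi/N$. Since $\sum_{\pi,I}M_\pi/N\le1$, Cauchy--Schwarz bounds their contribution to $\E_\xi\Phi$ by
\[4\sum_{\pi,I}\sqrt{\beta M_\pi/N}\le4\sqrt{\beta2^\Lambda}=4r\le4\alpha.\]
So $\E[\Phi/\alpha]\le8\cdot3+4$. The last claim holds because $H=\Phi=0$ when $\alpha>1/R$.
\end{proof}

The second lemma says that the supply of useful decoders is at least of the same order.

\begin{lemma}\label{lem:supply}
$\Prob^*[\alpha>r\text{ and }d^\sigma<\alpha/10]\le19\eta$.
\end{lemma}

\begin{proof}
Let $d=\sum_{y'}d(y')$. Consider the absolute errors in Alice's estimates of $\theta(x)$, $d^+$ and $d^-$, and the nonnegative difference $\theta(x)-d$. Each has expectation at most $\beta$, the last by \eqref{eq:wrong}. So all four are at most $r/100$, except with probability $400\beta/r\le\eta$. If $\alpha>r$, then $\alpha\ge2r$ and $\hat\theta(x)>\alpha/2$. Outside the exceptional event, this gives $d\ge0.49\alpha$.

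When $d>0$, draw $y'$ with probabilities $d(y')/d$, independently of the rehearsal's observation $y$. Since $m(y')\le\beta+H$ for every $y'$,
\[\Prob^*[y'=y]\le\beta+\E H\le\eta.\]
Neither draw nor eligibility depends on $\kappa$, so $\Prob^*[\kappa(y')=\kappa_0]\le2\eta$.

Suppose that $\kappa(y')\ne\kappa_0$. The conversation up to and including $s$ uses $g_B$ only through $\kappa$, and makes no other use of $\lambda_J$. Condition on this conversation and on $x,y',g_A,\kappa,J$ and $\lambda_J(\kappa_0)$. Then $\lambda_J(\kappa(y'))$ is uniform on $1/\eta-1$ integers, of which at most six give $|\Delta(y')|<3w$. Hence
\[\Prob^*[|\Delta(y')|<3w]\le2\eta+7\eta=9\eta.\]
By Markov's inequality, $d^++d^-\ge d/2$ except with probability $18\eta$. Outside both exceptional events, $\alpha>r$ implies $d^\sigma\ge d/4-r/50\ge\alpha/10$.
\end{proof}

We now combine the two lemmas.

\begin{lemma}\label{lem:attempt}
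For every $\mu$, an attempt produces an output and fails with probability at most $100\eta/R$.
\end{lemma}

\begin{proof}
Wrong guesses have probability at most $\beta\le\eta/R$. We bound the other sources of failure in turn.

\medskip\noindent\emph{Exits.} An exit after a correct guess has $|F-c|\le r$. Hence $\E[|F-c|\,\one_{\rm exit}]\le r+3\beta$. The exit and its value are part of the transcript, so Jensen's inequality gives the same bound with $u$ or $v$ in place of $F$. A failing exit thus has probability at most $2(r+3\beta)/\eps\le\eta/R$.

\medskip\noindent\emph{Correct decoders who announce an interval.} We count all these runs as failures. Their probability is $\E\sum\varphi_IM_\pi d^\sigma$, where the sum is over $\pi$ and interior $I$. By \eqref{eq:B}, this is at most $\frac1w\E\sum\varphi_I|B_{\pi,I}|$. Taking $\varphi=0$ in \eqref{eq:steer} shows that $\varphi_I|B_{\pi,I}|$ has conditional expectation at most $2|Q_{\pi,I}|/R+4\beta$. By \eqref{eq:mean} and Lemma \ref{lem:noise},
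\[\E\sum|Q_{\pi,I}|\le\E\Phi+\E^*|u_J-s|+\frac1{\eta R}\le\frac{28}R+r+\frac1{\eta R}\le\frac2{\eta R}.\]
These runs therefore have probability at most
\[\frac1w\Big(\frac4{\eta R^2}+4r^2\Big)\le\frac{8\eta^3}R\le\frac\eta R.\]

\medskip\noindent\emph{An honest Bob's forecast.} Fix $g_A,\kappa,\lambda_1,\dots,\lambda_T$, the hash and the opening. The rules for the rounds then do not depend on $J$, which is still uniform. Lemma \ref{lem:coarse}, applied to the law conditioned on eligibility, gives $\E^*|D|\le2z+z=3\eta^3w$.

In a rehearsal, $|D|>\eta^2w$ thus has probability at most $3\eta$. The second branch of the shift has probability at most $\eta$. A non-interior interval has probability at most $2\eta$. Finally, $|\hat V_J-V_J|>\eps/2$ has probability at most $2\beta/\eps\le\eta$.

If none of these occurs, then $t=\xi(y)+D$. Bob's forecast is $v=V_J+w\,k(y)+\xi(y)$, so
\[|v-c|=|V_J-\hat V_J+t-t_I|\le\eps.\]
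In the real attempt, the excluded runs have probability at most $7\eta/R$.

\medskip\noindent\emph{Alice's forecast.} Call a pair consisting of $x$ and a transcript ending in $(\pi,I)$ \emph{good} if $I$ is interior and
\begin{enumerate}
\item[(i)] $|u_J-s|\le r$;
\item[(ii)] $\alpha=r$ or $d^\sigma\ge\alpha/10$;
\item[(iii)] $|Q_{\pi,I}-\E_\xi Q_{\pi,I}|\le\dfrac{\alpha}{2\eta}\cdot\dfrac{M_\pi}N$.
\end{enumerate}
A rehearsal violates (i) with probability at most $2\beta/r\le\eta$. It violates (ii) with probability at most $19\eta$, by Lemma \ref{lem:supply}. If $(\pi,I)$ violates (iii), then
\[P_{\pi,I}\le|P_{\pi,I}-\E_\xi P_{\pi,I}|+\frac{2\eta}\alpha|Q_{\pi,I}-\E_\xi Q_{\pi,I}|.\]
Eligibility implies $2\eta/\alpha\ge1$, so (iii) is violated with probability at most $2\eta\,\E[\Phi/\alpha]\le56\eta$. Real runs with an honest Bob, an interior interval and a pair that is not good therefore have probability at most $76\eta/R$.

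For a good pair, \eqref{eq:mean} and $r\le\alpha/(2\eta)$ give
\[-\frac{2\alpha}\eta\cdot\frac{M_\pi}N\le\sigma Q_{\pi,I}\le0.\]
If $\alpha>r$, then $\sigma B_{\pi,I}\ge wM_\pi\alpha/10$ by \eqref{eq:B}. The equation $Q_{\pi,I}/R+\varphi B_{\pi,I}=0$ then has a solution with
\[0\le\varphi\le\frac{20}{\eta RwN}\le\frac{20\eta^3}N\le\frac1N,\]
so the minimum in \eqref{eq:steer} is zero. If $\alpha=r$, then $\varphi=0$ shows that the minimum is at most $2rM_\pi/(\eta RN)$.

Wrong guesses change Alice's residuals by at most $3\beta$ in total, in expectation. By \eqref{eq:residual} and \eqref{eq:steer}, the probability of a good pair with $|u-c|>\eps$ is at most
\[\frac1\eps\Big(\frac{2r}{\eta R}+4\beta2^\Lambda+3\beta\Big)\le\frac\eta R.\]

The contributions sum to at most $(1+1+1+7+76+1)\eta/R\le100\eta/R$.
\end{proof}

\subsection{End-to-End Results}

\begin{theorem}\label{thm:main}
For every prior $\mu$, every $f:X\times Y\to[0,1]$ and all $\gamma,\delta,\eps\in(0,1/2]$, there is a protocol for the $\gamma$-smoothing of $f$ that always sends at most
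\[O\Big(\gamma^{-3}\delta^{-13}\log\frac1\delta\cdot\log\frac1{\gamma\delta\eps}\Big)\]
bits and fails with probability at most $\delta$. The probability is over $g$, the observations and the coins.
\end{theorem}

\begin{proof}
Make attempts until one produces an output, and give up after $\lceil5R\ln(1/\eta)\rceil$ restarts.

We first show that every attempt produces an output with probability at least $1/(5R)$. Suppose that the roles are not exchanged. If $\alpha\le1/R$ and $\hat\theta(y)\le\hat\theta(x)$, then Bob is a decoder or is eligible, so he avoids a restart with probability at least $1/R$. If $\alpha>1/R$, then $\hat\theta(x)>1/(2R)$. Given $x$ and $\hat\theta(x)$, Bob is a decoder with probability at least $\theta(x)$. Thus
\[\Prob[\text{output}]\ge\frac1R\,\Prob\Big[\alpha\le\frac1R,\ \hat\theta(y)\le\hat\theta(x)\Big]+\frac1{2R}\,\Prob\Big[\alpha>\frac1R\Big]-\beta\ge\frac{\Prob[\hat\theta(y)\le\hat\theta(x)]}{2R}-\beta.\]
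Exchanging the roles reverses the inequality between the two estimates. Averaging over the role coin gives at least $1/(4R)-\beta\ge1/(5R)$.

The expected number of attempts is therefore at most $5R$, and the parties give up with probability at most $\eta$. A restarted attempt does not use $g$, so $g$ remains independent of the history and of $(x,y)$. Hence Lemma \ref{lem:attempt} applies to every attempt. The total failure probability is at most $5R\cdot100\eta/R+\eta\le\delta$.

Each attempt sends $O(\ell+\Lambda)=O(T\log(1/r))$ bits. The bound follows from $R=O(\gamma^{-1}\delta^{-5})$, $T=O(\gamma^{-2}\delta^{-8})$ and $\log(1/r)=O(\log\frac1{\gamma\delta\eps})$.
\end{proof}

\begin{remark}
Apply the theorem with $\delta^2$ in place of $\delta$. By Markov's inequality, all but a $\delta$ fraction of perturbations $g$ give an instance on which the protocol fails with probability at most $\delta$. For each such instance the public coins can be fixed by averaging.
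\end{remark}

\begin{remark}\label{rem:agg}
Because the prior is arbitrary, the protocol can follow any conversation that does not use $g$, at no extra cost. One example is the Bayesian collaboration protocol of \cite{CGH}, run on $f$. Further messages cannot increase either party's mean squared error for $f$, and a party's forecasts of $f$ and $F$ differ by at most $2\gamma$. Accuracy guarantees for the first conversation therefore hold for the final forecasts, up to an additive $O(\gamma)$.
\end{remark}

\section{Achieving Agreement Algorithmically}\label{sec:samples}

We now show that the same protocol can be run without an explicit description of the prior. Following \cite{Aar}, we charge for \emph{oracle calls}. A call evaluates $f$, $g_A$ or $g_B$, or it samples from the original prior conditioned on a given $x$ or a given $y$.

\begin{theorem}\label{thm:samples}
The protocol of Theorem \ref{thm:main} has an implementation that, with probability at least $1-\delta$, finishes within $(1/\eps)^{\mathrm{poly}(1/\gamma,1/\delta)}$ oracle calls.
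\end{theorem}

The protocol already uses empirical estimates in place of exact expectations. It remains only to implement its posterior samplers. Rejection sampling does so exactly, and it is cheap because the transcript is short.

\begin{proof}
Fix the index of an attempt. Consider the process consisting of the earlier restarts, that attempt's opening and a rehearsal. Treat eligibility as one more message. This process has at most $L=O(R\log(1/\eta)+T)$ messages. For some $W=(1/\beta)^{O(1)}$, each message takes at most $W$ values and is computed using at most $W$ evaluations and sampler calls.

Let $\mu_i$ be the posterior after $i$ messages. Message $i$ uses only samplers for $\mu_j$ with $j<i$. Each call is made at the speaker's own observation, or at an observation freshly sampled given it. After averaging over later messages, the input to such a call is distributed according to a marginal of $\mu_j$, or to a smaller measure if the process has stopped.

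Let $C_i$ be the expected number of oracle calls needed to sample from $\mu_i(\cdot\mid x)$, plus the corresponding number for $\mu_i(\cdot\mid y)$. The expectation is over the history and $(x,y)\sim\mu_i$, and stopped histories cost nothing. Then $C_0=2$.

Suppose that Bob sends message $i$; the other case is symmetric. The sampler for $x$ given $y$ is unchanged. To sample $y$ given $x$ after a message $a$, draw $y'\sim\mu_{i-1}(\cdot\mid x)$ and recompute Bob's message from $y'$ with fresh private coins. Repeat until it equals $a$. By Wald's identity, the expected cost is that of one trial divided by $\Prob[a\mid x]$. Averaging over $a$ cancels this denominator and leaves at most $W$ times the expected cost of one trial. Hence
\[C_i\le C_{i-1}+W(W+1)\max_{j<i}C_j,\]
and the whole process has expected cost $W^{O(L)}$.

In the real protocol, the conversation with an honest Bob or a correct decoder costs no more in expectation than a rehearsal. A correct decoder also runs $W^{O(1)}$ further rehearsals and list draws from the true $x$. Summing over the attempts, the expected number of calls made before any wrong guess is $W^{O(L)}$.

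A wrong guess has probability at most $5R\beta\le\delta/2$. By Markov's inequality, the protocol finishes within $2W^{O(L)}/\delta$ calls with probability at least $1-\delta$. Finally, $\log W=O(T\log\frac1{\gamma\delta\eps})$, which gives the stated bound.
\end{proof}

\section{Lower Bounds: The Dependence on Precision and Smoothing}

Lastly, we examine the two main parameters. The dependence on $\eps$ in Theorem \ref{thm:main} is optimal, by the counting argument that Aaronson used in the worst case.

\begin{theorem}\label{thm:lower}
For all $\gamma$ and $\eps$ there are $\mu$ and $f$ with the following property. Any protocol for the $\gamma$-smoothing of $f$ that achieves $|u-v|\le\eps$ with probability at least $1/2$ must sometimes send at least $\log\frac\gamma{10\eps}$ bits. This holds even though the protocol may depend on $g$.
\end{theorem}

The dependence on $\gamma$ contains the worst-case problem.

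\begin{theorem}\label{thm:reduction}
Suppose that $C(\gamma,\delta,\eps)$ bits suffice in Theorem \ref{thm:main}. Then for every prior and every unperturbed target, $C(\eps,\delta,\eps)$ bits suffice to bring the forecasts within $4\eps$ of each other with probability $1-\delta$.
\end{theorem}

Both proofs are in Appendix \ref{app:lower}.

\section{Discussion and Future Work}

For smoothed targets, the communication cost of precision is the cost of writing down the agreed number, up to a factor that depends only on $\gamma$ and $\delta$. The number of rounds does not depend on $\eps$ at all. The potential argument is needed only to reach the scale of the perturbation, after which one masked announcement finishes the conversation.

Several questions remain. The main one is whether the perturbation can be removed for arbitrary priors. Our bounds are also polynomial in $1/\delta$, because the rare shifts and the concealed decoders are counted as failures. They therefore give no logarithmic bound for the mean squared disagreement studied in \cite{FNW}. The exponent in Theorem \ref{thm:samples} depends on $\gamma$ and $\delta$, and a fully polynomial bound would be more useful. Finally, our decoders correct one real number at a time, so the vector-valued outcomes considered in \cite{CGGR,CGH} would need a further idea.

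\appendix
\section{Proofs of Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Y$ be a single point, let $x$ be uniform on $X$, and let $f=0$. Take $X$ large. By the Glivenko--Cantelli theorem, with probability at least $9/10$ every interval of length $2\eps$ contains at most a $4\eps/\gamma$ fraction of the values $g_A(x)$.

Fix such a $g$ and the public coins of a protocol that sends at most $k$ bits. Alice's forecast is $F(x,y)$ itself. Bob's forecast is a function of the messages, so it takes at most $2^k$ values. The forecasts are thus within $\eps$ with probability at most $2^k\cdot4\eps/\gamma$. Averaging over $g$ and the public coins gives $1/2\le1/10+2^k\cdot4\eps/\gamma$, and so $2^k\ge\gamma/(10\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Take $\gamma=\eps$, and fix a perturbation for which the protocol fails with probability at most $\delta$. Run that protocol. Since $0\le F-f\le2\eps$, each party's forecast of $F$ exceeds its forecast of $f$ by an amount in $[0,2\eps]$. On a run that does not fail, the forecasts of $F$ differ by at most $2\eps$. The forecasts of $f$ then differ by at most $4\eps$.
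\end{proof}

\end{document}
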